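# THE LEAST NUMBER OF BIRTHS AND DEATHS IN A BRANCHING PARTICLE APPROXIMATION OF THE NONLINEAR FILTER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider particles of mass $1/n$ which move independently with the law of a diffusion signal and can only die or split. The time interval is fixed, and the observation function is bounded and in the domain of the generator. We prove that following the filter with relative error $\varepsilon\to0$ takes on average at least $(1-o(1))\,nI/\varepsilon$ births and deaths, where $I$ is the mutual information between signal and observation. A similar bound holds for the Zakai equation. We construct systems which attain both bounds, with their constants, for $\varepsilon=n^{-\alpha}$. This needs no further assumption if $\alpha<1/2$. Under a regularity condition on the backward equation, which does not involve the dimension, it holds for every $\alpha<1$, so branching alone can cancel the Monte Carlo error. We also prove that every unbiased resampling of $n$ particles makes the filter ignore the data if it is applied much more than $n^2\log^6 n$ times, and that the exponent 2 is sharp.

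**Key words.** nonlinear filtering, Zakai equation, branching particle systems, mutual information, discrepancy

**AMS subject classifications.** 93E11, 60G57, 65C35

## 1. Introduction

Let $X$ be a Markov process with generator $A$ which is seen only through

$$Y_t=\int_0^t h(X_s)\,ds+W_t,\qquad 0\le t\le 1,$$

where $W$ is an independent Brownian motion. The conditional law $\pi_t$ of $X_t$ is the normalization of the solution $p_t$ of the Zakai equation

$$dp_t(\varphi)=p_t(A\varphi)\,dt+p_t(h^*\varphi)\,dY_t .$$

Crisan, Gaines, and Lyons [7] approximated $p_t$ by a cloud $U_n(t)$ of particles of mass $1/n$, and Crisan and Lyons [8] did the same for $\pi_t$. The particles move like the signal, so the observation acts on the cloud only through births and deaths. At regular times each particle leaves a number of offspring whose mean is given by its likelihood and whose variance is as small as possible. This is the most economical choice for one particle at one step. It leaves open how accurate such a cloud can be, and how much branching a given accuracy requires.

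In the following we answer these questions for diffusion signals, with $h$ bounded and in the domain of $A$. Let $B_n$ be the number of births and deaths. Suppose that $(U_n(t),\varphi)$ stays within relative error $\varepsilon\to0$ of its target at all times, for positive test functions $\varphi$. Then, whatever the branching rule, $B_n$ is asymptotically at least

$$\frac{n}{2\varepsilon}\int_0^1p_t(|h|^2)\,dt\qquad\text{or}\qquad \frac{n}{2\varepsilon}\int_0^1\pi_t\big(|h-\pi_t(h)|^2\big)\,dt, \tag{1}$$

according as the target is $p$ or $\pi$. The mean of the second expression is $n/\varepsilon$ times the mutual information between $X$ and $Y$.

Our main result is that (1) is attained for $\varepsilon=n^{-\alpha}$. If $\alpha<1/2$, nothing more is assumed. If the solutions of the backward equation lie in a suitable Hilbert space (Condition **H**), then every $\alpha<1$ is allowed. Condition **H** holds for smooth diffusions in $\mathbb R^d$, elliptic or not, and for some infinite-dimensional signals. For the Zakai equation no $\alpha>1$ is possible, unless $p_t(1)$ is constant.

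The optimal system does not branch at once in response to the likelihood. A family changes size only when its log-likelihood has drifted by $\varepsilon$. In addition, the survivors are chosen so as to cancel the martingale part of the motion. This is what takes the error below $n^{-1/2}$. No particle is ever displaced, and no partial differential equation is solved.

Our system reads the observation almost continuously. An unbiased scheme cannot afford to do so. We show that if $n$ particles are resampled without bias, in any way, at intervals of length $\delta$, and $n\sqrt\delta\log^3n\to0$, then the cloud asymptotically samples the prior instead of the posterior. Minimal variance branching converges as soon as $n\sqrt\delta\to\infty$, so it has the best possible threshold up to logarithms.

In the next section we set up the problem, and in the third we prove the lower bound. In the fourth section we construct the particle systems, and in the fifth we prove that they are optimal. The sixth section treats unbiased resampling, and the last gives examples.

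The earlier work closest to ours can be grouped as follows.

- **Branching methods.** Crisan [6] showed that the root mean square error in [7] is of exact order $n^{-1/4}$ and gave faster variants. Weighted particles attain $n^{-1/2}$ [2, Chapter 9]. Kouritzin and Sun [17] study an algorithm designed to branch rarely. We know of no earlier lower bound on the number of branchings.
- **Methods which place the particles.** Sequential quasi-Monte Carlo has error $o(n^{-1/2})$ [15]. Sequential kernel herding has error $O(1/n)$ for finite-dimensional kernels [19]. Cubature filters replace the motion by deterministic paths [9].
- **Discrepancy.** Our two feedback rules adapt the self-balancing walk of Alweiss, Liu, and Sawhney [1]. Online thinning was studied in [12], and dimension-free bounds for single functions in a kernel space are due to Dwivedi and Mackey [13]. We also use the Widrow–Hoff loss bound [4] and the idea of martingale control variates [21].
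- **Tracking and information.** Following a real diffusion within $\varepsilon$ takes a total variation asymptotic to its quadratic variation divided by $2\varepsilon$ [20]. The constant in (1) comes from this fact. The formula for the mutual information is Duncan's [11]. A link between selection and information appears in Kimura [16].
- **Frequent resampling.** For weights of the form $1+O(\delta)$, several resampling schemes have nondegenerate continuous-time limits [5]. Section 6 concerns the filtering weights, which are $1+O(\sqrt\delta)$.

We count particles and branchings, not arithmetic operations, and trajectories are taken to be simulated exactly. The model and the time interval stay fixed as $n\to\infty$.

## 2. The nonlinear filtering problem

Let $E$ be a Polish space, and let $X$ be a continuous Markov process in $E$ with laws $P_x$, semigroup $T_t$, and initial law $\pi_0$. A generic trajectory is denoted by $V$. Let $\mathcal D\subset C_b(E)$ be an algebra containing 1. We assume that, for $f\in\mathcal D$, the function $Af$ is bounded and

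$$M^f_t=f(V_t)-f(V_0)-\int_0^tAf(V_s)\,ds$$

is a martingale under every $P_x$. Its bracket has the bounded density $\Gamma f(V_t)$, where $\Gamma f=Af^2-2fAf$. Hence

$$\|f(V_t)-f(V_s)\|_r\le C|t-s|^{1/2}. \tag{2}$$

Here $\|\cdot\|_r$ is the $L^r$ norm, $2\le r<\infty$. Constants $C$ may depend on $r$, the model, the test function, and fixed exponents, but not on $n$.

Throughout, *the components of $h:E\to\mathbb R^m$ belong to $\mathcal D$*. We put $\|h\|=\sup|h|$ and $\mathcal Y=\sigma(Y_t,\,t\le1)$.

We work under the usual equivalent measure $\tilde P$, for which $Y$ is a Brownian motion independent of $X$. Convergence in probability means the same under $P$ and $\tilde P$, and $o(1)$ denotes a quantity which tends to 0 in probability. Let

$$L_{s,t}(V)=\exp\Big(\int_s^th^*(V_u)\,dY_u-\frac12\int_s^t|h(V_u)|^2du\Big),$$

$$Q_{s,t}f(x)=\mathbb E\big[f(V_t)L_{s,t}(V)\,\big|\,V_s=x\big],$$

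where $Y$ is held fixed in the expectation. Since $h(V)$ is a semimartingale with bounded characteristics, integration by parts defines these objects for every continuous path $Y$ (see [2, Chapter 5]). We have $Q_{s,u}Q_{u,t}=Q_{s,t}$, $p_t=\pi_0Q_{0,t}$, and $\pi_t=p_t/p_t(1)$.

We treat the two targets together. Either $q=p$ and $b_t=0$, or $q=\pi$ and $b_t=\pi_t(h)$. In both cases, for $\varphi\in\mathcal D$,

$$dq_t(\varphi)=q_t(A\varphi)\,dt+q_t\big((h-b_t)^*\varphi\big)(dY_t-b_t\,dt). \tag{3}$$

We define

$$\mathcal I(q)=\frac12\int_0^1q_t\big(|h-b_t|^2\big)\,dt .$$

Duncan's theorem [11] states that the mean of $\mathcal I(\pi)$ under $P$ is the mutual information $I(X;Y)$ between the two paths.

A *branching system* $U_n$ is the measure-valued process of a finite population of particles of mass $1/n$. The particles move with the law of the signal, independently of each other and of $Y$. At finitely many times some die, or are born at the positions of others. These events may follow any rule adapted to a filtration $\mathcal F_t$ in which $Y$ is a Brownian motion, and $B_n$ is their total number. Thus, for $\varphi\in\mathcal D$,

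$$(U_n(t),\varphi)=(U_n(0),\varphi)+\int_0^t(U_n(s),A\varphi)\,ds+S_n^\varphi(t)+J_n^\varphi(t). \tag{4}$$

Here $S_n^\varphi$ is a continuous local martingale with bracket $n^{-1}\int_0^t(U_n(s),\Gamma\varphi)\,ds$. Each birth or death at a point $x$ contributes $\pm\varphi(x)/n$ to the right-continuous process $J_n^\varphi$.

Let $\inf\varphi>0$. We say that $U_n$ *follows $q$ with accuracy $\varepsilon_n$ at $\varphi$* if

$$\sup_{0\le t\le1}\Big|\frac{(U_n(t),\varphi)}{q_t(\varphi)}-1\Big|\le(1+o(1))\,\varepsilon_n .$$

## 3. The lower bound

**THEOREM 3.1.** *Let $\varepsilon_n\to0$. Suppose that the branching systems $U_n$ follow $q$ with accuracy $\varepsilon_n$ at every $\varphi$ which is a polynomial in $h$ and has $\inf\varphi>0$. Then*

$$\frac{\varepsilon_nB_n}{n}\ge\mathcal I(q)-o(1).$$

*Proof.* Fix such a $\varphi$, and put $y_t=q_t(\varphi)$ and $e_t=(U_n(t),\varphi)-y_t$. Write $e^c=e-J_n^\varphi$. Itô's formula gives

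$$d\Big(\frac{e^2}{y}\Big)=\frac{d\langle e^c\rangle}{y}+\frac{2e}{y}\,de^c-\frac{e^2}{y^2}\,dy-\frac{2e}{y^2}\,d\langle e^c,y\rangle+\frac{e^2}{y^3}\,d\langle y\rangle+\frac{e_t^2-e_{t-}^2}{y}.$$

We have $\inf y>0$ almost surely and $\sup|e|=o(1)$. Accuracy at the function 1 shows that $\sup_t(U_n(t),1)$ is bounded in probability. So are the drift and bracket densities in (3) and (4). Therefore the integrals of the left side and of the four middle terms on the right are $o(1)$. Also $\langle S_n^\varphi\rangle_1=o(1)$, so

$$\int_0^1\frac{d\langle e^c\rangle}{y}=\int_0^1\frac{|q_t((h-b_t)\varphi)|^2}{q_t(\varphi)}\,dt+o(1).$$

Each jump term is at most $2(1+o(1))\varepsilon_n|e_t-e_{t-}|$ in absolute value. Writing TV for total variation, we obtain

$$2\varepsilon_n\,\mathrm{TV}(J_n^\varphi)\ge\int_0^1\frac{|q_t((h-b_t)\varphi)|^2}{q_t(\varphi)}\,dt-o(1). \tag{5}$$

Now take $a>\|h\|$. Let the functions $\varphi_j$ be the tensor Bernstein basis polynomials of degree $N$ on $[-a,a]^m$, composed with $h$, and let $z_j$ be their nodes. Then

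$$\inf\varphi_j>0,\qquad\sum_j\varphi_j=1,\qquad\sum_j\varphi_j|h-z_j|^2\le ma^2/N .$$

The first two properties give $\sum_j\mathrm{TV}(J_n^{\varphi_j})\le B_n/n$. Since a mean minimizes the mean square deviation,

$$q_t(|h-b_t|^2\varphi_j)-\frac{|q_t((h-b_t)\varphi_j)|^2}{q_t(\varphi_j)}\le q_t(|h-z_j|^2\varphi_j).$$

Summing (5) over $j$, we find

$$\frac{2\varepsilon_nB_n}{n}\ge2\mathcal I(q)-\frac{ma^2}{N}\int_0^1q_t(1)\,dt-o(1).$$

As $N$ is arbitrary, the theorem follows. □

**REMARK 3.2.** *On the event that $p_t(1)$ is not constant, $\sup_t|(U_n(t),1)-p_t(1)|\ge1/(2n)$ for all large $n$.* Indeed, $n(U_n(t),1)$ is an integer, while the continuous function $np_t(1)$ passes through a half-integer.

## 4. The branching particle systems $U_n$

We fix $0<\alpha<1$ and put $\varepsilon=n^{-\alpha}$. For $\alpha\ge1/2$ we need the following condition, whose role is similar to that of Condition **U** in [7].

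**Condition H.** There are a separable Hilbert space $H$ of continuous functions on $E$, a linear extension of $A$ to $H$, and a function $\omega\ge1$ with the following properties.

1. For every $r$, $\pi_0(\omega^r)<\infty$ and $\mathbb E_x\sup_{t\le1}\omega(V_t)^r\le C\omega(x)^r$.
2. For $f\in H$ we have $|f|+|Af|\le\omega\|f\|_H$, and $M^f$ is a martingale under every $P_x$. For an orthonormal basis $(e_l)$ we have $\sum_ld\langle M^{e_l}\rangle_t\le\omega(V_t)^2dt$.
3. Every polynomial in $h$ is regular. Here $\varphi\in\mathcal D$ is called *regular* if $Q_{s,t}\varphi\in H$ almost surely and $\sup_{s\le t\le1}\tilde{\mathbb E}\|Q_{s,t}\varphi\|_H^r<\infty$ for every $r$.

Define $\kappa_x,\mathbf M_t\in H$ by $\langle\kappa_x,f\rangle=f(x)$ and $\langle\mathbf M_t,f\rangle=M^f_t$. Then $\mathbf M$ is a continuous $H$-valued martingale. Under $P_x$, the Burkholder–Davis–Gundy inequality gives

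$$\Big\|\sup_{s\le t}\|\mathbf M_s\|_H\Big\|_r\le C\omega(x)\sqrt t . \tag{6}$$

We consider two cases.

- **Case (a).** Here $\alpha<1/2$. We take $H=\{0\}$, $\omega=1$, and $\gamma=\frac1{10}\min(\alpha,1-2\alpha)$. Every $\varphi\in\mathcal D$ is called *admissible*.
- **Case (b).** Here Condition **H** holds. We take $\gamma=\frac1{10}\min(\alpha,1-\alpha)$. The regular functions are called *admissible*.

The parameters are

$$c=n^{2\gamma},\qquad K=\lfloor n^{1-3\gamma}\rfloor,\qquad\Delta=1/\lfloor n^{\alpha-\gamma}\rfloor .$$

Thus $\Delta\sim n^\gamma\varepsilon$. We take $n$ so large that $c\ge2$. The choice of $\gamma$ ensures that

$$\frac{n^{2\gamma}}K+\sqrt{\frac\Delta K}+\Delta^{3/2}+n^{\gamma-1}(1+K\Delta)\le Cn^{-\gamma}\varepsilon . \tag{7}$$

In case (a) the same bound also holds for $K^{-1/2}+n^{\gamma-1}\sqrt K$.

We write $\xi\prec a$, or $\xi=O_\prec(a)$, if for all $\eta,D>0$ we have $\tilde P(|\xi|>n^\eta a)\le n^{-D}$ for large $n$, uniformly in any indices present. This holds if $\|\xi\|_r\le Ca$ for every $r$, and it is preserved by maxima over polynomially many indices. An event is *overwhelming* if its complement has probability $O(n^{-D})$ for every $D$.

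We use the following inequalities for martingale differences $y_i$ and variables $z_i\ge0$, where $\mathbb E_{i-1}$ is conditional expectation given the past [3]:

$$\Big\|\sum y_i\Big\|_r\le C\Big\|\sum y_i^2\Big\|_{r/2}^{1/2},\qquad\Big\|\sum\mathbb E_{i-1}z_i\Big\|_{r/2}\le C\Big\|\sum z_i\Big\|_{r/2}, \tag{8}$$

$$\Big\|\sum y_i\Big\|_r\le C\Big\|\sum\mathbb E_{i-1}y_i^2\Big\|_{r/2}^{1/2}+C\big\|\max|y_i|\big\|_r . \tag{9}$$

If $|y_i|\le\sigma$ and $\sum\mathbb E_{i-1}y_i^2\le\sigma^2$, Freedman's inequality [14] gives $P(|\sum y_i|>x\sigma)\le2e^{-x^2/(2+x)}$.

### 4.1. Two feedback rules

**Rule S (selection).** The input consists of pairs $v_i^+,v_i^-$, $1\le i\le K$, in the unit ball of a Hilbert space. For any pair we write $\bar v=(v^++v^-)/2$ and $\hat v=(v^+-v^-)/2$. Starting from $R_0=0$, put

$$\theta_i=-\langle R_{i-1},\hat v_i\rangle/c,\qquad R_i=R_{i-1}+\bar v_i+s_i\hat v_i .$$

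If $|\theta_i|\le1$, then $s_i$ is a random sign with mean $\theta_i$, drawn with fresh randomness. Otherwise $s_i=\theta_i$. The rule selects the member of the $i$th pair indicated by the sign of $s_i$.

**LEMMA 4.1.** *Let $F_i^\pm$ be real variables with moments of all orders. Suppose that the $2K$ vectors $(v_i^\pm,F_i^\pm)$ are independent and centered, and that the two with the same index have the same law. Put $S=\sum_i(\bar F_i+s_i\hat F_i)$. Then $\mathbb ES=0$ and, for every fixed vector $g$,*

$$\mathbb E|S|^r\le C\Big(c^{r/2}|g|^r+K^{r/2-1}\sum_i\mathbb E\big|F_i^+-\langle v_i^+,g\rangle\big|^r\Big).$$

*Moreover $\|\theta_i\|_r\le Cc^{-1/2}$. The constants depend only on $r$.*

When all the $s_i$ are signs, $S$ is the sum of the selected values of $F$.

*Proof.* Define backwards, from $g_K=0$,

$$e_i^\pm=F_i^\pm-\langle v_i^\pm,g_i\rangle,\qquad g_{i-1}=g_i+\hat e_i\hat v_i/c .$$

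The vector $g_i$ depends only on the pairs with index greater than $i$. We have

$$\langle R_i,g_i\rangle-\langle R_{i-1},g_{i-1}\rangle=\langle\bar v_i+s_i\hat v_i,g_i\rangle+\theta_i\hat e_i=\bar F_i+s_i\hat F_i-\bar e_i-(s_i-\theta_i)\hat e_i .$$

The left side sums to zero, so

$$S=\sum_i\bar e_i+\sum_i(s_i-\theta_i)\hat e_i . \tag{10}$$

The first sum is a martingale in the reverse order of the indices. The second is a martingale in the forward order, given all the input. Hence $\mathbb ES=0$.

Put $d_i^\pm=F_i^\pm-\langle v_i^\pm,g\rangle$. Since $\langle\hat v_i,g_i-g\rangle=\hat d_i-\hat e_i$,

$$c|g_{i-1}-g|^2-c|g_i-g|^2=2\hat e_i(\hat d_i-\hat e_i)+\hat e_i^2|\hat v_i|^2/c\le\hat d_i^{\,2}-\tfrac12\hat e_i^2 .$$

With $\Sigma=c|g|^2+\sum\hat d_i^{\,2}$, it follows that $\sum\hat e_i^2\le2\Sigma$ and $|g_i-g|^2\le\Sigma$. By (8), the second sum in (10) has norm at most $C\|\Sigma\|_{r/2}^{1/2}$.

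For the first sum, note that $\bar e_i^2-\hat e_i^2=e_i^+e_i^-$ has mean zero given the later pairs. So $\bar e_i$ and $\hat e_i$ have the same conditional second moment. Also $|\bar e_i|\le|\bar d_i|+\Sigma^{1/2}$. By (9) and the second inequality in (8), the first sum has norm at most $C\|\Sigma\|_{r/2}^{1/2}+C\|\max|\bar d_i|\|_r$. Hölder's inequality now gives the stated bound.

Finally, condition on the $j$th pair and apply this bound to the first $j-1$ pairs, with $F_i^\pm=\langle v_i^\pm,\hat v_j\rangle$ and $g=\hat v_j$. This gives $\|c\theta_j\|_r\le C\sqrt c$. □

**Rule R (rounding).** The input consists of real numbers $a_j$, called *requests*, and vectors $v_j$ of norm at most 1. Let $\beta_j=\min(|a_j|,1)$. Starting from $R_0=0$, put

$$\theta_j=-\langle R_{j-1},v_j\rangle/c,\qquad R_j=R_{j-1}+(\xi_j-a_j)v_j .$$

The *answer* $\xi_j$ is a random integer with mean $a_j+\beta_j\theta_j$ and minimal variance, drawn with fresh randomness.

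**LEMMA 4.2.** *Suppose that the input is deterministic and has at most $n^6$ terms. Then, for every fixed vector $u$, and uniformly in the input and in $u$,*

$$\langle R_j,u\rangle\prec n^\gamma|u|,\qquad\sum_j|\xi_j|-\sum_j|a_j|\prec n^{-\gamma}\sum_j|a_j|+n^\gamma .$$

*Proof.* The variables $\zeta_j=\xi_j-a_j-\beta_j\theta_j$ are martingale differences bounded by 1. Their conditional variances are at most $\beta_j(1+|\theta_j|)$. Fix $J$, and define $u_J=u$ and $u_{j-1}=u_j-\beta_j\langle v_j,u_j\rangle v_j/c$. Then

$$\langle R_J,u\rangle=\sum_{j\le J}\zeta_j\langle v_j,u_j\rangle,\qquad|u_j|^2-|u_{j-1}|^2\ge\beta_j\langle v_j,u_j\rangle^2/c .$$

Hence $|u_j|\le|u|$ and $\sum\beta_j\langle v_j,u_j\rangle^2\le c|u|^2$.

Stop the sum just before the first index with $|\theta_j|>1$. By Freedman's inequality the stopped sum is $O_\prec(\sqrt c\,|u|)$. Taking $u=v_{J+1}$ for each $J$ shows that, with overwhelming probability, no such index exists. This proves the first claim, and shows that $\theta_j\prec n^{-\gamma}$.

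An integer variable of minimal variance does not take both signs. So $|\xi_j|=|a_j+\beta_j\theta_j|\pm\zeta_j$, with a predictable sign. Freedman's inequality gives $\sum\pm\zeta_j\prec(1+\sum|a_j|)^{1/2}$, and the second claim follows. □

### 4.2. The construction

The population is divided into $K$ *clans*, and time into *generations* $[t_k,t_{k+1})$, where $t_k=k\Delta$. Each generation is cut into $n^4$ equal steps, whose left endpoints are the *mesh times*.

At time $t_k$ clan $i$ consists of one particle, its *founder*, at a point $x_i$. Let $G_i$ be the value of $L_{0,t_k}$ along the ancestral path of the founder, and put

$$\rho_k=\frac1K\sum_iG_i\delta_{x_i},\qquad\Omega_k=\max_iG_i\omega(x_i).$$

The numbers $G_i$ serve only to decide the branching. Every particle has mass $1/n$.

**Initial condition.** Draw independent points $x_i^\pm$ from $\pi_0$. Let $\kappa'_x=\kappa_x1_{\{\omega(x)\le n^\gamma\}}$. The first founders are selected by Rule S, applied to the vectors $(\kappa'_{x_i^\pm}-\int\kappa'_x\,\pi_0(dx))/(2n^\gamma)$.

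**Evolution in time.** The generation $[t_k,t_{k+1})$ proceeds as follows.

1. *Quotas.* Let $L_{t_k,t}(x)$ be the likelihood of the constant path at $x$, and put
$$\tilde w_i(t)=\frac nK\,G_i\,L_{t_k,t}(x_i).$$
The quota of clan $i$ is $w_i=\tilde w_i$ if $q=p$, and $w_i=n\tilde w_i/\sum_j\tilde w_j$ if $q=\pi$.

2. *Lagged quotas.* Let $\ell_i$ be the continuous process of finite variation, with $\ell_i(t_k)=w_i(t_k)$, which keeps $z_i=\log(w_i/\ell_i)$ in $[-\varepsilon,\varepsilon]$ by Skorokhod reflection. Thus $\ell_i$ increases only when $z_i=\varepsilon$ and decreases only when $z_i=-\varepsilon$.

3. *Births and deaths.* At $t_k$, clan $i$ submits the request $\ell_i(t_k)-1$. At each later mesh time it submits the latest increment of $\ell_i$. One run of Rule R answers all the requests of the generation, in order of time and then of $i$. The vector attached to clan $i$ is
$$2^{-1/2}\big(\kappa_{x_i}/\max_j\omega(x_j),\ \mathbf e_i\big)\in H\oplus\mathbb R^K,$$
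where $\mathbf e_i$ is the $i$th coordinate vector. A positive answer adds that many copies of the founder, at its current position. A negative answer removes that many of the youngest members. We write $N_i(t)$ for 1 plus the sum of the answers received by clan $i$ so far.

4. *Motion.* All particles move independently with the law of the signal. The founder and its first copy, born at $t_k$, are the *twins* $V_i^\pm$.

5. *Succession.* Let $\mathbf m_i^\pm$ be the increment of $\mathbf M$ along $V_i^\pm$ over the generation, stopped if its norm reaches $\omega(x_i)n^\gamma\sqrt\Delta$. If $t_{k+1}<1$, apply Rule S to
$$v_i^\pm=\frac{G_i\,\mathbf m_i^\pm}{\Omega_k\,n^\gamma\sqrt\Delta}.$$
The selected twin is the next founder, and the rest of the clan dies.

If an answer would make some $N_i$ smaller than 2, the system *fails* and never branches again. For the proofs we let the twins, the founders, and the numbers $N_i$ continue as virtual objects. The founders then do not depend on step 3.

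**PROPOSITION 4.3.** *Uniformly over generations, clans, and mesh times,*

$$G_i+G_i^{-1}+\omega(x_i)\prec1,\qquad w_i^{\pm1}\prec(n/K)^{\pm1},\qquad N_i-\ell_i\prec n^\gamma .$$

*With overwhelming probability, all the $s_i$ are signs and the system does not fail.*

*Proof.* Lemma 4.1 applies given $\mathcal F_{t_k}\vee\mathcal Y$, because a stopped martingale is centered. Since $\|\theta_i\|_r\le Cn^{-\gamma}$, all the $s_i$ are signs with overwhelming probability.

Fix $i$ and a measurable set $O$ of paths. Apply the lemma with $F_i^\pm=1_O(V_i^\pm)-P_{x_i}(O)$ and with $F_j^\pm=0$ for $j\ne i$. As $\mathbb ES=0$, the conditional probability that the selected path lies in $O$ differs from $P_{x_i}(O)$ by at most

$$\mathbb E\big[|\theta_i|1_{\{|\theta_i|>1\}}\big]\le Cn^{-\gamma r}.$$

The same holds for the initial selection. There are at most $n$ generations. So, given $\mathcal Y$, the ancestral path of a founder has the law of the signal up to $O(n^{-D})$ in total variation, for every $D$.

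This proves the first bound, and the second follows from it. The third is Lemma 4.2 with $u=(0,\mathbf e_i)$, since the requests are fixed given the founders and $\mathcal Y$. Finally $n/K\ge n^{3\gamma}$, so $N_i\ge2$ with overwhelming probability. □

## 5. Convergence and optimality of the sequence $U_n$

In this section we prove the following results.

**THEOREM 5.1.** *Let $\varepsilon=n^{-\alpha}$, where either* (a) *$0<\alpha<1/2$, or* (b) *$0<\alpha<1$ and Condition* **H** *holds. Let $q=p$ or $q=\pi$. Then the systems of section 4 follow $q$ with accuracy $\varepsilon$ at every admissible $\varphi$ with $\inf\varphi>0$, and*

$$\frac{\varepsilon B_n}{n}\longrightarrow\mathcal I(q)\qquad\text{in probability.}$$

**COROLLARY 5.2.** *Let $q=\pi$. Under the hypotheses of Theorem 3.1, $\liminf\varepsilon_n\mathbb E[B_n]/n\ge I(X;Y)$, where the mean is taken under $P$. Under the hypotheses of Theorem 5.1, there are branching systems with the accuracy stated there for which*

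$$\mathbb E[B_n]=\big(I(X;Y)+o(1)\big)\,\frac n\varepsilon .$$

We begin with two expansions over one generation. The norms are taken over both $V$ and $Y$.

**LEMMA 5.3.** *Let $V_s=x$ and $0\le t-s\le\Delta$. Put $L=L_{s,t}(V)$ and $L^0=L_{s,t}(x)$.*

(i) *For $\varphi\in\mathcal D$, $\ \|Q_{s,t}\varphi(x)-L^0\,T_{t-s}\varphi(x)\|_r\le C\Delta^{3/2}$.*

(ii) *In case* (b)*, let $t-s=\Delta$ and let $\mathbf m$ be the stopped increment of step 5. There is a variable $\Theta$ with $\|\Theta\|_r\le C\omega(x)\Delta$ such that*

$$|Lf(V_t)-L^0f(x)-\langle\mathbf m,f\rangle|\le\Theta\|f\|_H\qquad\text{for all }f\in H .$$

*Proof.* Let

$$\lambda=\log(L/L^0)=\int_s^t(h(V_u)-h(x))^*dY_u-\frac12\int_s^t\big(|h(V_u)|^2-|h(x)|^2\big)du .$$

By (2), $\|\lambda\|_r\le C\Delta$. All moments of $L^{\pm1}$ and $(L^0)^{\pm1}$ are bounded. Hence $\|L-L^0\|_r\le C\Delta$ and $\|L-L^0-L^0\lambda\|_r\le C\Delta^2$. Also $\|L-1\|_r\le C\sqrt\Delta$.

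(i) With $\mathbb E_x$ averaging over $V$ only, the difference equals

$$\mathbb E_x\big[(L-L^0)(\varphi(V_t)-\varphi(x))\big]+\varphi(x)L^0\,\mathbb E_x\lambda+\varphi(x)\,\mathbb E_x[L-L^0-L^0\lambda].$$

The first term is $O(\Delta^{3/2})$ by (2), and the third is $O(\Delta^2)$. Since $|T_uf-f|\le Cu$ for $f\in\mathcal D$, the stochastic Fubini theorem gives $\|\mathbb E_x\lambda\|_r\le C\Delta^{3/2}$.

(ii) Let $\mathbf m'$ be the unstopped increment. The expression to be bounded equals

$$(L-L^0)f(x)+(L-1)\langle\mathbf m',f\rangle+L\int_s^tAf(V_u)\,du+\langle\mathbf m'-\mathbf m,f\rangle .$$

The first three terms have the required bound by Condition **H** and (6). So does the last, because (6) shows that $\mathbf m'=\mathbf m$ with overwhelming probability. □

**PROPOSITION 5.4.** *For admissible $\varphi$, uniformly in $t_k\le t\le1$,*

$$\rho_k(Q_{t_k,t}\varphi)-p_t(\varphi)\prec n^{-\gamma}\varepsilon .$$

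*Proof.* In case (a), Rule S tosses fair coins. The ancestral paths of the founders are then independent copies of the signal, independent of $Y$. The difference is $O_\prec(K^{-1/2})$ by (8), which suffices.

In case (b), put $\psi_j=Q_{t_j,t}\varphi$. For a generation $j<k$, let

$$F_i^\pm=G_i\Big(L_{t_j,t_{j+1}}(V_i^\pm)\,\psi_{j+1}\big(V_i^\pm(t_{j+1})\big)-\psi_j(x_i)\Big).$$

These variables are centered given $\mathcal F_{t_j}\vee\mathcal Y$. Let $S_j$ be the corresponding sum in Lemma 4.1. It is conditionally centered, and with overwhelming probability

$$S_j=K\big(\rho_{j+1}(\psi_{j+1})-\rho_j(\psi_j)\big).$$

Choose $g=\Omega_jn^\gamma\sqrt\Delta\,\psi_{j+1}$. Then $F_i^\pm-\langle v_i^\pm,g\rangle$ is $G_i$ times the remainder in Lemma 5.3(ii), with $f=\psi_{j+1}$, minus its conditional mean. We apply Lemma 4.1 and then average over the increments of $Y$ after $t_j$. Since $\varphi$ is regular, this gives

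$$\tilde{\mathbb E}\big[|S_j|^r\,\big|\,\mathcal F_{t_j}\big]^{1/r}\le C\,\Omega_j\big(n^{2\gamma}\sqrt\Delta+\sqrt K\,\Delta\big).$$

Fix $\eta>0$ and apply (8) to the martingale differences $S_j1_{\{\Omega_j\le n^\eta\}}$. There are at most $1/\Delta$ of them, so their sum has norm at most $Cn^\eta(n^{2\gamma}+\sqrt{K\Delta})$. Since $\Omega_j\prec1$ and $\eta$ is arbitrary,

$$\rho_k(\psi_k)-\rho_0(\psi_0)\prec n^{2\gamma}/K+\sqrt{\Delta/K}.$$

For the initial selection take $F_i^\pm=\psi_0(x_i^\pm)-\pi_0(\psi_0)$ and $g=2n^\gamma\psi_0$. The remainder is the centered value of $\psi_01_{\{\omega>n^\gamma\}}$, whose norms decay faster than any power of $n$. Hence $\rho_0(\psi_0)-\pi_0(\psi_0)\prec n^{2\gamma}/K$. Since $\pi_0(\psi_0)=p_t(\varphi)$, the claim follows from (7). □

*Proof of Theorem 5.1.* We discard the event of failure.

*The accuracy.* Let $t\in[t_k,t_{k+1})$ be a mesh time and put $f=T_{t-t_k}\varphi$. Then $f>0$ and $|f-\varphi|\le C\Delta$. We pass from $U_n(t)$ to $q_t$ in four comparisons.

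First, condition on the past up to $t_k$, on $\mathcal Y$, and on the answers of Rule R in this generation. The answers do not depend on the current motion. So the clans are independent, and the ancestral path since $t_k$ of each member of clan $i$ has law $P_{x_i}$. By (2) and Minkowski's inequality, the centered contribution of clan $i$ has norm at most $CN_i\sqrt\Delta/n$. Since $N_i\prec n/K$, inequality (8) gives

$$(U_n(t),\varphi)-\frac1n\sum_iN_if(x_i)\prec\sqrt{\Delta/K}. \tag{11}$$

Second, in case (b) we apply Lemma 4.2 with $u=(\varphi,0)$, and treat $f-\varphi$ with the bound $N_i-\ell_i\prec n^\gamma$. This gives

$$\frac1n\sum_i(N_i-\ell_i)f(x_i)\prec n^{\gamma-1}(1+K\Delta). \tag{12}$$

In case (a) we take $u=\sum_if(x_i)\mathbf e_i$ instead, and the bound is $n^{\gamma-1}\sqrt K$.

Third, since $f>0$,

$$e^{-\varepsilon}\sum_iw_if(x_i)\le\sum_i\ell_if(x_i)\le e^{\varepsilon}\sum_iw_if(x_i). \tag{13}$$

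Fourth, Lemma 5.3(i) and Proposition 5.4 give

$$\frac1n\sum_i\tilde w_if(x_i)=\rho_k(Q_{t_k,t}\varphi)+O_\prec(\Delta^{3/2})=p_t(\varphi)+O_\prec(n^{-\gamma}\varepsilon). \tag{14}$$

If $q=\pi$, we divide (14) by the same formula for $\varphi=1$.

Almost surely $\inf_tp_t(1)>0$. By (7), the errors in (11), (12), and (14) are $o(1)\varepsilon$, simultaneously at all mesh times. Together with (13), this proves the accuracy at those times.

Between mesh times there is no branching. The value of $\varphi$ at each particle changes by $O_\prec(n^{-2})$, and the total mass is $O_\prec(1)$. The function $q_t(\varphi)$ is almost surely Hölder continuous of order $1/3$, so it changes by $O(n^{-4/3})$. Both changes are negligible compared with $\varepsilon$.

*The number of births and deaths.* The deaths in step 5 and the first requests in step 3 amount to $O_\prec(n)$ in each generation. Their total is $O_\prec(n/\Delta)=o(1)\,n/\varepsilon$. The absolute values of the other requests add up to at most $\sum_k\sum_i\mathrm{TV}(\ell_i)$. By Lemma 4.2,

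$$B_n\le(1+o(1))\sum_k\sum_i\mathrm{TV}(\ell_i)+o(1)\,n/\varepsilon . \tag{15}$$

Put $b^n_t=0$ if $q=p$, and $b^n_t=n^{-1}\sum_iw_i(t)h(x_i)$ if $q=\pi$. Within a generation, $b^n$ and $\log w_i$ are Itô processes with bounded coefficients, and $d\langle\log w_i\rangle=|h(x_i)-b^n_t|^2dt$. The reflection gives $z_i\,d\log\ell_i=\varepsilon\,|d\log\ell_i|$. Since $z_i(t_k)=0$, Itô's formula for $z_i^2$ yields

$$2\varepsilon\,\mathrm{TV}(\log\ell_i)\le\int_{t_k}^{t_{k+1}}|h(x_i)-b_t^n|^2dt+2\int_{t_k}^{t_{k+1}}z_i\,d\log w_i .$$

The last integral is $O_\prec(\varepsilon\sqrt\Delta)$, and $\varepsilon\le\Delta$. The oscillations of $b^n$ and $\log\ell_i$ over the generation are $O_\prec(\sqrt\Delta)$. Therefore

$$\frac{2\varepsilon}n\sum_i\mathrm{TV}(\ell_i)\le\frac\Delta n\sum_iw_i(t_k)\,|h(x_i)-b^n_{t_k}|^2+O_\prec(\Delta^{3/2}).$$

Apply Proposition 5.4 with $t=t_k$ to the functions $1$, $h_1,\dots,h_m$, and $|h|^2$. It shows that the right side is $\Delta\big(q_{t_k}(|h-b_{t_k}|^2)+o(1)\big)$, uniformly in $k$. Summing over $k$ and using (15), we get $\varepsilon B_n/n\le\mathcal I(q)+o(1)$. The reverse inequality is Theorem 3.1. □

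*Proof of Corollary 5.2.* The lower bound follows from Theorem 3.1, Fatou's lemma, and Duncan's theorem. For the upper bound, stop all branching when the count is about to exceed $(1+\|h\|^2)n/\varepsilon$. Since $\mathcal I(\pi)\le\|h\|^2/2$, this alters the system with probability tending to 0. Bounded convergence now applies. □

## 6. Unbiased resampling at high frequency

We now consider the usual particle filter, under the assumptions of section 2 only. It starts with $n\ge2$ independent samples from $\pi_0$, which move independently like the signal. They are resampled at the times $\tau_k=k\delta$, where $1/\delta$ is an integer.

Let $L_i=L_{\tau_k,\tau_{k+1}}(V_i)$ and $\bar L=n^{-1}\sum_iL_i$. At time $\tau_{k+1}$ the $i$th particle leaves $N_i$ offspring, where

$$\sum_iN_i=n,\qquad\tilde{\mathbb E}[N_i\,|\,\mathcal F_{\tau_{k+1}-}]=L_i/\bar L . \tag{16}$$

The joint law of the $N_i$ may depend on the past in any way. This includes multinomial, residual, stratified, and systematic resampling, with any ordering of the particles. Let $X^*$ be the ancestral path of a particle chosen uniformly at time 1.

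**THEOREM 6.1.** (i) *If $n\sqrt\delta\log^3n\to0$, then for every scheme satisfying* (16)

$$\big\|\mathrm{Law}(X^*\,|\,\mathcal Y)-\mathrm{Law}(X)\big\|_{TV}\longrightarrow0\qquad\text{in probability.}$$

(ii) *If $n\sqrt\delta\to\infty$, there is a minimal variance scheme satisfying* (16) *for which the empirical mean at time 1 of each bounded measurable $\varphi$ converges to $\pi_1(\varphi)$ in probability.*

Part (i) includes the case of fixed $n$ and $\delta\to0$. Part (ii) follows the variance estimates of [6, 7], and is included to show that (i) is sharp.

*Proof of* (i). Let $Z_k$ be the product of the factors $\bar L$ up to time $\tau_k$, and let $\hat P=Z_{1/\delta}\tilde P$. This density is the stochastic exponential of a weighted average of $h$, integrated against $Y$. So its positive and negative moments are bounded, and it suffices to prove convergence in $\hat P$-probability.

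Let $\mathcal G_k$ be generated by $\mathcal F_{\tau_k}$ and the particle paths on $[\tau_k,\tau_{k+1}]$. We have $\tilde{\mathbb E}[L_i|\mathcal G_k]=1$. Hence under $\hat P$ the particles still move like the signal, and

$$\hat{\mathbb E}[N_i\,|\,\mathcal G_k]=1. \tag{17}$$

Fix a component $h_a$ of $h$. Let $\nu_k$ and $\nu_k'$ be the empirical laws of $h_a$ just before and just after the resampling at $\tau_{k+1}$. For $x$ in $\mathcal J=[-\|h\|,\|h\|]$ define the flux

$$\phi_k(x)=n(\nu_k'-\nu_k)((x,\infty)),$$

which is an integer. We show that a spread-out cloud forces a large flux, while diffusion can sustain only a limited one.

*The flux is large.* By Girsanov's theorem,

$$\tilde{\mathbb E}\big[L_i\,\mathrm{sgn}(Y^a_{\tau_{k+1}}-Y^a_{\tau_k})\,\big|\,\mathcal G_k\big]=\sqrt{2\delta/\pi}\,\Big(\frac1\delta\int_{\tau_k}^{\tau_{k+1}}h_a(V_i)\,ds+O(\delta)\Big).$$

We test $\phi_k(x)$ against this sign and use (16) and (2). This gives

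$$\hat{\mathbb E}\big[|\phi_k(x)|\,\big|\,\mathcal G_k\big]\ge n\sqrt{2\delta/\pi}\,\big(c_k(x)-\eta_k\big),\qquad c_k(x)=\int_{z>x}(z-\bar z)\,\nu_k(dz). \tag{18}$$

Here $\bar z$ is the mean of $\nu_k$, and $\eta_k\ge0$ does not depend on $x$ and has mean at most $C\sqrt\delta$. Note that $0\le c_k\le2\|h\|$ and $\int_{\mathcal J}c_k\,dx=\mathrm{Var}(\nu_k)$.

*The flux is limited.* Fix $\Lambda\ge1$. Call $x$ *good* at step $k$ if $\nu_k([x-r,x+r])\le\Lambda r$ for all $r>0$. This property is $\mathcal G_k$-measurable. By the Hardy–Littlewood maximal inequality, the other points have measure at most $C/\Lambda$.

Let $r_j=2^{-j}$, and let $D$ be the first index with $r_D<1/(n\Lambda)$. Let $\chi$ be smooth and nondecreasing, equal to 0 below $-1$ and to 1 above $1$. Put

$$\chi_j(z)=\chi\big((z-x)/r_j\big),\qquad f_0=\chi_0,\qquad f_j=\chi_j-\chi_{j-1}\quad(1\le j\le D).$$

If $x$ is good, no particle lies within $r_D$ of it. Therefore

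$$\frac{\phi_k(x)}n=\sum_{j=0}^D(\nu_k'-\nu_k)(f_j),\qquad|\nu_k(f_j)|\le m_j:=2\Lambda r_j,\qquad m_j\ge\frac1n . \tag{19}$$

The function $\Phi_j(u)=(m_j^2+u^2)^{1/2}$ is convex and 1-Lipschitz. With $u=\nu_k(f_j)$ and $u'=\nu_k'(f_j)$, set

$$\beta_{k,j}(x)=\Phi_j(u')-\Phi_j(u)-\Phi_j'(u)(u'-u)\ge0 .$$

By (17), $\hat{\mathbb E}\beta_{k,j}$ is the mean increase of $\Phi_j$ at this resampling. By convexity, the mean decrease of $\Phi_j$ between resamplings is at most the mean absolute drift of the empirical average of $f_j(h_a)$, integrated over the interval.

For one particle this drift is at most $Cr_j^{-2}1_{\{|h_a(V)-x|\le2r_j\}}$, whose integral in $x$ is at most $C/r_j$. The oscillation of $\Phi_j$ on $[-1,1]$ is at most 1. Telescoping over $[0,1]$, we obtain

$$\sum_k\hat{\mathbb E}\int_{\mathcal J}\beta_{k,j}(x)\,dx\le C/r_j . \tag{20}$$

If $|u|\le m_j$, then $Cm_j\beta_{k,j}\ge\min(|u'-u|^2,\ m_j|u'-u|)$. By (19), at a good point some $j$ has $|u'-u|\ge|\phi_k(x)|/(n(D+1))$. Since $\phi_k(x)$ is an integer, $\phi_k(x)^2\ge|\phi_k(x)|$. Hence

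$$|\phi_k(x)|\le Cn^2(D+1)^2\sum_jm_j\beta_{k,j}(x).$$

By (20), the mean flux through good points, integrated in $x$ and summed over $k$, is at most $Cn^2\Lambda(D+1)^3$. Comparing this with (18), we find

$$\delta\sum_k\hat{\mathbb E}\,\mathrm{Var}(\nu_k)\le C\Big(\Lambda^{-1}+\sqrt\delta+n\sqrt\delta\,\Lambda\log^3(n\Lambda)\Big). \tag{21}$$

Since $\Lambda$ is arbitrary, the left side tends to 0 for every component of $h$.

*A collapsed cloud ignores the data.* Let $i_k$ be the index of the ancestor of $X^*$ during $[\tau_k,\tau_{k+1})$, and put $\Xi=\prod_k\bar L/L_{i_k}$. By (16) and induction on $k$,

$$\tilde{\mathbb E}[\Xi\,F(X^*)\,|\,\mathcal Y]=\mathbb EF(X)$$

for bounded $F$. The total variation distance in the theorem is therefore at most $\tilde{\mathbb E}[(1-\Xi)^+|\mathcal Y]$. It remains to prove that $\Xi\to1$ in probability.

By (17), under $\hat P$ each particle present at $\tau_k$ has on average one descendant at time 1. Consequently

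$$\hat P(i_k=i\,|\,\mathcal F_{\tau_k})=\frac1n,\qquad\hat P(i_k=i\,|\,\mathcal F_{\tau_{k+1}-})=\frac{L_i}{n\bar L}.$$

So $\bar L/L_{i_k}$ has mean 1 given $\mathcal F_{\tau_k}\vee\sigma(i_k)$. These σ-fields increase with $k$, and thus $\hat{\mathbb E}\,\Xi=1$. By Jensen's inequality,

$$\hat{\mathbb E}\Big[\log\frac{L_{i_k}}{\bar L}\,\Big|\,\mathcal G_k\Big]\le\frac1{n^2}\sum_{i,j}\tilde{\mathbb E}\Big[L_i\log\frac{L_i}{L_j}\,\Big|\,\mathcal G_k\Big]=\frac1{2n^2}\sum_{i,j}\int_{\tau_k}^{\tau_{k+1}}|h(V_i)-h(V_j)|^2ds .$$

We sum over $k$ and use (2) and (21) to get $\hat{\mathbb E}[-\log\Xi]\to0$. Hence $\hat{\mathbb E}[\Xi-1-\log\Xi]\to0$, and $\Xi\to1$ in probability.

*Proof of* (ii). We use pivotal rounding [10]. Start from the vector $(L_i/\bar L)$. Repeatedly transfer a centered random amount between two noninteger coordinates, so that one becomes an integer and neither crosses an integer. Each $N_i$ then has minimal variance. The transfers are orthogonal, so for any numbers $f_i$

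$$\mathrm{Var}\Big(\sum_iN_if_i\Big)\le2\sum_if_i^2\,\mathrm{Var}\,N_i\le2\sum_if_i^2\,|L_i/\bar L-1| .$$

Let $\pi_k^n$ be the empirical measure at $\tau_k$. Put $\psi_k=Q_{\tau_k,1}\varphi$ and $u_k=\tilde{\mathbb E}\psi_k^2\le C$. Given $\mathcal Y$, the sequence $Z_k\pi^n_k(\psi_k)$ is a martingale. Its first term is within $Cn^{-1/2}$ of $p_1(\varphi)$ in $L^2$. Given $\mathcal F_{\tau_k}$, its next increment has second moment at most

$$\frac{Z_k^2}{n}\Big(\pi_k^n(g_k)+C\sqrt\delta\Big),\qquad g_k=e^{\|h\|^2\delta}\,T_\delta u_{k+1}-u_k\ge0 .$$

The two terms come from the motion and from the resampling. We have $\tilde{\mathbb E}[Z_k\pi^n_k(g_k)]=\mathbb Eg_k(X_{\tau_k})$, and the sum of these numbers is bounded, by telescoping.

Stop the martingale when $Z_k$ exceeds $R\ge1$, which happens with probability at most $1/R$. The stopped martingale differs from $p_1(\varphi)$ by at most $CR^2/(n\sqrt\delta)$ in mean square. Hence $Z_{1/\delta}\,\pi^n_{1/\delta}(\varphi)\to p_1(\varphi)$ in probability. Dividing by the case $\varphi=1$ completes the proof. □

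## 7. Examples

### 7.1. Example 1

Let $X$ solve $dX=f(X)\,dt+g(X)\,dW'$ in $\mathbb R^d$, where $f$ and $g$ have bounded derivatives of every positive order. No ellipticity is required. Suppose that $\pi_0$ has moments of all orders. Let $\mathcal D$ consist of the functions $\varphi\in C_b^\infty$ for which $A\varphi$ and $g^*\nabla\varphi$ are bounded, and let the components of $h$ lie in $\mathcal D$. This covers the first example of [7], an Ornstein–Uhlenbeck signal observed through the arctangent.

Let $H$ be the Sobolev space of integer order greater than $d/2+2$ for the finite measure $(1+|x|)^{-d-1}dx$. By the Sobolev inequality on unit balls, the derivatives of $u\in H$ of order at most 2 are bounded by $C(1+|x|)^{(d+1)/2}\|u\|_H$. Moreover, $\sum_l\Gamma e_l(x)$ is the sum of the squared norms of the functionals $u\mapsto g_j(x)\cdot\nabla u(x)$, where the $g_j$ are the columns of $g$. So the first two parts of Condition **H** hold with $\omega=C(1+|x|)^{(d+5)/2}$.

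Let $X^x$ be the stochastic flow started from $x$ at time $s$. Its derivatives in $x$ of positive order have moments bounded uniformly in $x$ [18, section 4.6]. By the chain rule, the same holds for $\varphi(X_t^x)L_{s,t}(X^x)$ and all its derivatives, when $\varphi\in\mathcal D$. We integrate over the signal noise and over the finite measure, and conclude that every $\varphi\in\mathcal D$ is regular.

Thus, in every dimension and for every $\alpha<1$, accuracy $n^{-\alpha}$ is attained with the least possible number of births and deaths.

### 7.2. Example 2

Let $E$ be the unit sphere of a separable Hilbert space, and let

$$dX=C_0X\,dt+\sum_{j=1}^{d}C_jX\circ dW'_j,\qquad h_a(x)=\langle\lambda_a,x\rangle,$$

where the $C_j$ are bounded skew-adjoint operators. Then $X_t=\Psi_{s,t}X_s$ for a random isometry $\Psi_{s,t}$. Let $\mathcal D$ consist of the restrictions to $E$ of functions with bounded derivatives up to order 3. Let $H$ be the reproducing kernel Hilbert space on $E$ with kernel

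$$\sum_{\beta=1}^\infty2^{-\beta}e^{-\beta|x-y|^2/2}=\sum_{\beta=1}^\infty(2e)^{-\beta}e^{\beta\langle x,y\rangle}.$$

The kernel on the left has bounded derivatives of every order. So the first two parts of Condition **H** hold with a constant $\omega$.

For a complex vector $z$, the function $x\mapsto e^{\langle z,x\rangle}$ has squared norm at most $(2e)^\beta e^{|z|^2/\beta}$, for every $\beta$. Let $Y'$ be an independent copy of $Y$. The likelihood of the path started from $x$ at time $s$ is the average over $Y'$ of $e^{\langle z,x\rangle}$, where

$$z=\sum_a\int_s^t\Psi_{s,u}^*\lambda_a\,d(Y^a_u+iY'^a_u).$$

Given $\Psi$, the vector $z$ is Gaussian with $\mathbb E|z|^2\le2\sum_a|\lambda_a|^2$. For any $r$, therefore, $\mathbb Ee^{r|z|^2/\beta}$ is bounded once $\beta$ is large.

A terminal factor $e^{\zeta\cdot h}$, with $\zeta$ in the unit polydisc, only shifts $z$ by a bounded vector. Cauchy's formula in $\zeta$ then shows that every polynomial in $h$ is regular. Hence Theorem 5.1 holds for all $\alpha<1$ for this infinite-dimensional signal as well.

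## REFERENCES

[1] R. Alweiss, Y. P. Liu, and M. Sawhney, *Discrepancy minimization via a self-balancing walk*, in Proc. 53rd ACM Symposium on Theory of Computing, 2021, pp. 14–20.

[2] A. Bain and D. Crisan, *Fundamentals of Stochastic Filtering*, Springer, New York, 2009.

[3] D. L. Burkholder, *Distribution function inequalities for martingales*, Ann. Probab., 1 (1973), pp. 19–42.

[4] N. Cesa-Bianchi, P. M. Long, and M. K. Warmuth, *Worst-case quadratic loss bounds for prediction using linear functions and gradient descent*, IEEE Trans. Neural Networks, 7 (1996), pp. 604–619.

[5] N. Chopin, S. S. Singh, T. Soto, and M. Vihola, *On resampling schemes for particle filters with weakly informative observations*, Ann. Statist., 50 (2022), pp. 3197–3222.

[6] D. Crisan, *Exact rates of convergence for a branching particle approximation to the solution of the Zakai equation*, Ann. Probab., 31 (2003), pp. 693–718.

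[7] D. Crisan, J. Gaines, and T. Lyons, *Convergence of a branching particle method to the solution of the Zakai equation*, SIAM J. Appl. Math., 58 (1998), pp. 1568–1590.

[8] D. Crisan and T. Lyons, *A particle approximation of the solution of the Kushner–Stratonovitch equation*, Probab. Theory Related Fields, 115 (1999), pp. 549–578.

[9] D. Crisan and S. Ortiz-Latorre, *A Kusuoka–Lyons–Victoir particle filter*, Proc. Roy. Soc. A, 469 (2013), 20130076.

[10] J.-C. Deville and Y. Tillé, *Unequal probability sampling without replacement through a splitting method*, Biometrika, 85 (1998), pp. 89–101.

[11] T. E. Duncan, *On the calculation of mutual information*, SIAM J. Appl. Math., 19 (1970), pp. 215–220.

[12] R. Dwivedi, O. N. Feldheim, O. Gurel-Gurevich, and A. Ramdas, *The power of online thinning in reducing discrepancy*, Probab. Theory Related Fields, 174 (2019), pp. 103–131.

[13] R. Dwivedi and L. Mackey, *Generalized kernel thinning*, in International Conference on Learning Representations, 2022; arXiv:2110.01593.

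[14] D. A. Freedman, *On tail probabilities for martingales*, Ann. Probab., 3 (1975), pp. 100–118.

[15] M. Gerber and N. Chopin, *Sequential quasi Monte Carlo*, J. Roy. Statist. Soc. Ser. B, 77 (2015), pp. 509–579.

[16] M. Kimura, *Natural selection as the process of accumulating genetic information in adaptive evolution*, Genet. Res., 2 (1961), pp. 127–140.

[17] M. A. Kouritzin and W. Sun, *Rates for branching particle approximations of continuous-discrete filters*, Ann. Appl. Probab., 15 (2005), pp. 2739–2772.

[18] H. Kunita, *Stochastic Flows and Stochastic Differential Equations*, Cambridge University Press, Cambridge, 1990.

[19] S. Lacoste-Julien, F. Lindsten, and F. Bach, *Sequential kernel herding: Frank–Wolfe optimization for particle filtering*, in Proc. 18th International Conference on Artificial Intelligence and Statistics, 2015; arXiv:1501.02056.

[20] R. M. Łochowski and P. Miłoś, *On truncated variation, upward truncated variation and downward truncated variation for diffusions*, Stochastic Process. Appl., 123 (2013), pp. 446–474.

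[21] N. J. Newton, *Variance reduction for simulated diffusions*, SIAM J. Appl. Math., 54 (1994), pp. 1780–1805.
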